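\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\Cout}{C_{\mathrm{out}}}

\title{A Short Proof of a Generalization Bound for Implicit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit network computes its prediction by solving a fixed point equation. Wu Fung and Berkels bounded the generalization error of contractive networks of this kind using Rademacher complexity, vector contraction, covering numbers and Dudley's inequality. We replace all four by an average along line segments in parameter space, after which the bounded differences inequality is the only probabilistic tool needed. Their argument drops a factor $\sqrt N$ inside a logarithm, where $N$ is the sample size. We prove the corrected uniform bound for every $N$, with leading constant $3$ in place of $8$. We also prove their inequality exactly as printed: for each fixed parameter without restriction, and for all parameters simultaneously when $N\le 10^{22}$. A two-parameter example shows that the simultaneous version is false if no restriction is imposed.
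\end{abstract}

\section{Introduction}

Implicit networks \citep{elghaoui,bai} replace a stack of layers by an equation. For an input $d\in\R^m$ and parameters $\theta=(\phi,\psi)\in\Theta\subset\R^p$, the prediction is
\begin{equation}
h_\theta(d)=P_\phi(x^\star_{\psi,d})\in\R^n,
\qquad\text{where}\qquad
x^\star_{\psi,d}=T_\psi(x^\star_{\psi,d};d)\in\R^k .
\end{equation}
For contractive $T_\psi$, the main theorem of \citet[Theorem~3]{wfb} compares the expected loss $\cL$ with the empirical loss $\hL$ on $N$ samples. It asserts that, for any $\theta\in\Theta$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:printed}
\cL(\theta)\le\hL(\theta)
+8L_\ell\Cout\sqrt{\frac pN\log\Big(e\Big(1+\frac{4\kappa}{\sqrt N}\Big)\Big)}
+4C_\ell\sqrt{\frac{2\log(4/\delta)}{N}}
\end{equation}
with probability at least $1-\delta$. The constants are listed in Table~\ref{tab:nomenclature}.

This statement has two readings. If $\theta$ is fixed before the sample is drawn, it is a consequence of Hoeffding's inequality. The substantial reading, which the original proof aims at and which covers trained networks, asks for a single event on which \eqref{eq:printed} holds for all $\theta$. Here a correction is needed. Lemma~4 of \citet{wfb} uses the Lipschitz constant $\hat L$ of one output $h_\theta(d)$ for the matrix of all $N$ outputs, whereas in the Frobenius norm the assumptions give only $\sqrt N\hat L$. Once this factor is restored, their argument gives \eqref{eq:printed} with $\kappa$ in place of $\kappa/\sqrt N$. We call this the \emph{corrected bound}.

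\subsection{Our Contribution}

We give a short, self-contained proof of the corrected bound, uniformly in $\theta$, under the original assumptions and with smaller constants. The idea is to bound the largest generalization gap by an exponential average, over $\Theta$, of the gap plus a multiple of the norm of its gradient. Expectation commutes with integration over $\Theta$, so it then suffices to study one parameter at a time.

The same estimate gives the printed inequality \eqref{eq:printed} uniformly in $\theta$ whenever $N\le10^{22}$ or $\kappa\le10^{10}$. We do not prove the uniform form of \eqref{eq:printed} for all $N$ and $\kappa$, because it is false (Proposition~\ref{prop:example}).

\begin{table}[t]
\caption{Nomenclature}\label{tab:nomenclature}
\vspace{1mm}
\centering\small
\begin{tabular}{l|l}
\hline
$N$: sample size & $p$: dimension of $\theta$\\
$R=C_{\mathrm{params}}$: bound on $\|\theta\|$ & $\Cout$: bound on $\|h_\theta(d)\|$\\
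$L_\ell$: Lipschitz constant of the loss & $C_\ell$: bound on the absolute loss\\
$\hat L$: Lipschitz constant of $\theta\mapsto h_\theta(d)$ & $\kappa=\hat LR/\Cout$\\
$z=(d,y)$: a data point & $\mu$: uniform probability measure on $\Theta$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Implicit Networks}.
Generalization bounds were obtained by \citet{pabbaraju} for monotone equilibrium networks and by \citet{gao} in the over-parameterized regime. \citet{wfb} treat general contractions, following the method of \citet{behboodi}. Their proof combines a Rademacher generalization theorem (which rests on symmetrization and bounded differences), the vector contraction inequality of \citet{maurer}, Dudley's inequality, a volumetric covering estimate and an entropy integral. We keep their setting and their Lipschitz estimate for the network. Of the tools just listed, we keep only bounded differences.

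\medskip
\noindent\textbf{Lipschitz Parameterized Classes}.
The order of the corrected bound is known for general classes that are Lipschitz in a parameter. The shortest earlier route that we know covers the loss class directly, as in \citet{long}. It avoids vector contraction but still depends on chaining, through Dudley's integral or the inequality of \citet{gine}. A single net and a union bound, as in \citet{marion}, need no chaining but put a factor $\log N$ under the square root, and so do not give the corrected bound. Our proof has no nets and no such loss.

\medskip
\noindent\textbf{Sobolev Inequalities and Change of Measure}.
Controlling the supremum of a random function by an integral is an old idea \citep{grr}. The work closest to ours in method is that of \citet{yurinskii}, who applied Sobolev embeddings to sums of independent smooth fields, and of \citet{talagrand} and \citet{bednorz}, who bound the oscillation of a function by an Orlicz integral of its gradient. Lemma~\ref{lem:max} belongs to this family. Its integration along segments comes from the usual proof of Morrey's inequality \citep[Section~5.6.2]{evans}. Shrinking a convex set toward a chosen point is the device of \citet{blum}, and the use of Jensen's inequality is the change of measure familiar from PAC-Bayesian theory. \citet{audibert} combine that theory with chaining, and \citet{clerico} derive chained bounds from concentration of the loss gradient, using a sequence of nets. What we add is a way of combining these ideas in which the value and the gradient form one random variable, so that a single exponential moment controls the expected supremum.

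\section{Preliminaries}

Let $z_i=(d_i,y_i)$, $1\le i\le N$, be independent copies of $z=(d,y)\sim\mathbb P_{\mathrm{true}}$, and put
\[
\cL(\theta)=\E\,\ell(h_\theta(d),y),
\qquad
\hL(\theta)=\frac1N\sum_{i=1}^N\ell(h_\theta(d_i),y_i).
\]
Norms are Euclidean, logarithms are natural, $p\ge1$, and all maps are taken to be measurable in the data. We use one standard concentration inequality, whose proof is recalled in Appendix~\ref{app:bd}.

\begin{theorem}[Bounded Differences, \citealp{mcdiarmid}]\label{thm:bd}
Suppose that $F=F(z_1,\dots,z_N)$ changes by at most $2c/N$ when one argument is replaced. Then
\[
\E\,e^{\lambda(F-\E F)}\le e^{\lambda^2c^2/(2N)}\qquad\text{for all }\lambda>0 .
\]
Consequently, for $\delta\in(0,1)$, we have $F\le\E F+c\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.
\end{theorem}

\section{Generalization of Implicit Networks}

The four assumptions below are those of \citet{wfb}. Three lemmas then lead to the main theorem. Their proofs are in Appendix~\ref{app:proofs}.

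\begin{assumption}\label{as:data}
The data lie in $\mathcal D\times\mathcal Y$, where $\mathcal D\subset\R^m$ and $\mathcal Y\subset\R^n$ are compact.
\end{assumption}

\begin{assumption}\label{as:loss}
There is $L_\ell>0$ such that $\ell\colon\R^n\times\R^n\to\R$ is $L_\ell$-Lipschitz.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
We have $\Theta=\Phi\times\Psi$, where $\Phi\subset\R^{p_\Phi}$ and $\Psi\subset\R^{p_\Psi}$ are closed balls about the origin of radii $C_{\mathrm{params},\Phi}$ and $C_{\mathrm{params},\Psi}$. For all $\theta\in\Theta$ and $d\in\mathcal D$, we have $\|x^\star_{\psi,d}\|\le C_{\mathrm{out},T}$ and $\|h_\theta(d)\|\le\Cout$. These four constants are positive.
\end{assumption}

\begin{assumption}[Lipschitz Conditions]\label{as:lip}
Uniformly in $\psi\in\Psi$ and $d\in\mathcal D$, the map $x\mapsto T_\psi(x;d)$ is $L_x$-Lipschitz, with $0<L_x<1$. For $d\in\mathcal D$ and $x$ in the set of all fixed points, $\psi\mapsto T_\psi(x;d)$ is $L_\psi$-Lipschitz on $\Psi$. For $\phi\in\Phi$ and $\|x\|\le C_{\mathrm{out},T}$, the map $P_\phi(x)$ is $L_{P,\phi}$-Lipschitz in $\phi$ and $L_{P,x}$-Lipschitz in $x$.
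\end{assumption}

Set
\[
R=\sqrt{C_{\mathrm{params},\Phi}^2+C_{\mathrm{params},\Psi}^2},\qquad
\hat L=\sqrt{\Big(\frac{L_{P,x}L_\psi}{1-L_x}\Big)^2+L_{P,\phi}^2},\qquad
\kappa=\frac{\hat LR}{\Cout}.
\]
Let $C_\ell$ be any bound on $|\ell(h_\theta(d),y)|$ for $\theta\in\Theta$ and $(d,y)$ in the support of $\mathbb P_{\mathrm{true}}$. One exists because $\ell$ is continuous and its arguments are bounded. The set $\Theta$ is compact and convex, has positive volume, and has diameter at most $2R$. Let $\mu$ be normalized Lebesgue measure on it.

\newcommand{\stLip}{%
For each $d\in\mathcal D$, the map $\theta\mapsto h_\theta(d)$ is $\hat L$-Lipschitz on $\Theta$.}
\begin{lemma}[Lipschitz Property, \citealp{wfb}]\label{lem:lip}
\stLip
\end{lemma}

\newcommand{\stMax}{%
Let $X\in C^1(\R^p)$, $\varepsilon\in(0,1]$ and $G=X+2R\varepsilon\|\nabla X\|$. Then, for every $\lambda>0$,
\[
\lambda\max_\Theta X\le p\log\frac e\varepsilon+\log\int_\Theta e^{\lambda G}\,d\mu .
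\]}
\begin{lemma}[Bound on a Maximum]\label{lem:max}
\stMax
\end{lemma}

\newcommand{\stExp}{%
Let $f(\theta,z)$ be $K$-Lipschitz in $\theta\in\Theta$, with $|f|\le B$ for some $B>0$, and let $X(\theta)=\E f(\theta,z)-\frac1N\sum_{i}f(\theta,z_i)$. For $\varepsilon\in(0,1]$ and $a=2R\varepsilon K$,
\[
\E\max_\Theta X\le\frac{a+(B+a)\sqrt{2p\log(e/\varepsilon)}}{\sqrt N}.
\]}
\begin{lemma}[Bound on the Expected Gap]\label{lem:exp}
\stExp
\end{lemma}

The main theorem follows by choosing $\varepsilon$.

\newcommand{\stMain}{%
Let Assumptions~\ref{as:data}--\ref{as:lip} hold and let $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,
\[
\cL(\theta)\le\hL(\theta)
+3L_\ell\Cout\sqrt{\frac pN\log\big(e(1+4\kappa)\big)}
+C_\ell\sqrt{\frac{2\log(1/\delta)}N}.
\]
\item[(b)] If $N\le10^{22}$ or $\kappa\le10^{10}$, then with probability at least $1-\delta$, inequality \eqref{eq:printed} holds simultaneously for all $\theta\in\Theta$.
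\item[(c)] For all $N$ and $\kappa$ and each fixed $\theta\in\Theta$, inequality \eqref{eq:printed} holds with probability at least $1-\delta$.
\end{itemize}}
\begin{theorem}[Generalization Bound]\label{thm:main}
\stMain
\end{theorem}

Part (a) implies the corrected bound, and has the rate $\mathcal O(1/\sqrt N)$ with no dependence on depth. No $\log N$ appears because the gradient of the gap is itself a centered sample mean. At each parameter it is of order $1/\sqrt N$, like the gap, so $\varepsilon$ need not shrink as $N$ grows. The gradient is taken after smoothing, so neither the network nor the loss has to be differentiable. Part (b) uses the slack in the constant $8$ to absorb the missing $\sqrt N$, and its thresholds are not optimized. For a bound on $|\cL-\hL|$, apply the theorem to $\ell$ and to $-\ell$ with $\delta/2$.

\section{Example Architecture}

Theorem~\ref{thm:main} applies, with the same constants, to any architecture for which the assumptions of \citet{wfb} have been checked. The following architecture shows that part (b) needs some restriction. Take $m=n=k=1$ and $p=2$. For an integer $J\ge1$, let
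\begin{equation}\label{eq:example}
\Theta=[-1,1]\times[-J,J],\qquad
T_\psi(x;d)=\frac{x+\cos(\psi d)}2,\qquad
P_\phi(x)=\phi x .
\end{equation}
Let $d$ be uniform on $[0,2\pi]$, let $y=-1$, and let $\ell(v,y)=|v-y|$. Then $h_\theta(d)=\phi\cos(\psi d)$, and Assumptions~\ref{as:data}--\ref{as:lip} hold with
\[
L_x=\tfrac12,\quad L_\psi=\pi,\quad
L_{P,x}=L_{P,\phi}=C_{\mathrm{out},T}=\Cout=1,\quad
L_\ell=\sqrt2,\quad C_\ell=2 .
\]

\newcommand{\stEx}{%
For every $\delta\in(0,1)$ there is $J$ such that, for the network \eqref{eq:example} and all sufficiently large $N$, the probability that \eqref{eq:printed} holds simultaneously for all $\theta\in\Theta$ is less than $1-\delta$.}
\begin{proposition}[Necessity of the Correction]\label{prop:example}
\stEx
\end{proposition}

\section{Conclusion}

The generalization bound for contractive implicit networks follows from a Lipschitz estimate, an average along segments and the bounded differences inequality. This proof improves the constants of the corrected bound and recovers the printed formula at all practical sample sizes. Contractivity enters only through Lemma~\ref{lem:lip}. Any other mechanism that keeps the output bounded and Lipschitz in the parameters therefore gives the same guarantee.

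\begin{thebibliography}{99}\small

\bibitem[Audibert and Bousquet(2007)]{audibert}
Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8:863--889.

\bibitem[Bai et~al.(2019)]{bai}
Bai, S., Kolter, J.~Z., and Koltun, V. (2019). Deep equilibrium models. In \emph{NeurIPS}.

\bibitem[Bednorz(2007)]{bednorz}
Bednorz, W. (2007). On a type Sobolev inequality and its applications. arXiv:math/0701191.

\bibitem[Behboodi et~al.(2022)]{behboodi}
Behboodi, A., Rauhut, H., and Schnoor, E. (2022). Compressive sensing and neural networks from a statistical learning perspective. In \emph{Compressed Sensing in Information Processing}. Birkh\"auser.

\bibitem[Blum and Kalai(1999)]{blum}
Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205.

\bibitem[Clerico et~al.(2022)]{clerico}
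Clerico, E., Shidani, A., Deligiannidis, G., and Doucet, A. (2022). Chained generalisation bounds. In \emph{COLT}. arXiv:2203.00977.

\bibitem[El~Ghaoui et~al.(2021)]{elghaoui}
El~Ghaoui, L., Gu, F., Travacca, B., Askari, A., and Tsai, A. (2021). Implicit deep learning. \emph{SIAM Journal on Mathematics of Data Science}, 3(3):930--958.

\bibitem[Evans(2010)]{evans}
Evans, L.~C. (2010). \emph{Partial Differential Equations}, 2nd edition. American Mathematical Society.

\bibitem[Gao and Gao(2022)]{gao}
Gao, T. and Gao, H. (2022). On the optimization and generalization of overparameterized implicit neural networks. arXiv:2209.15562.

\bibitem[Garsia et~al.(1970)]{grr}
Garsia, A.~M., Rodemich, E., and Rumsey, H., Jr. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578.

\bibitem[Gin\'e and Guillou(2001)]{gine}
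Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 37(4):503--522.

\bibitem[Long and Sedghi(2020)]{long}
Long, P.~M. and Sedghi, H. (2020). Generalization bounds for deep convolutional neural networks. In \emph{ICLR}. arXiv:1905.12600.

\bibitem[Marion(2023)]{marion}
Marion, P. (2023). Generalization bounds for neural ordinary differential equations and deep residual networks. In \emph{NeurIPS}. arXiv:2305.06648.

\bibitem[Maurer(2016)]{maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

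\bibitem[Pabbaraju et~al.(2021)]{pabbaraju}
Pabbaraju, C., Winston, E., and Kolter, J.~Z. (2021). Estimating Lipschitz constants of monotone deep equilibrium models. In \emph{ICLR}.

\bibitem[Talagrand(1990)]{talagrand}
Talagrand, M. (1990). Sample boundedness of stochastic processes under increment conditions. \emph{Annals of Probability}, 18(1):1--49.

\bibitem[Wu~Fung and Berkels(2024)]{wfb}
Wu~Fung, S. and Berkels, B. (2024). A generalization bound for a family of implicit networks. arXiv:2410.07427.

\bibitem[Yurinskii(1974)]{yurinskii}
Yurinskii, V.~V. (1974). Exponential bounds for smooth fields. \emph{Theory of Probability and its Applications}, 19(1):221--226.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Each statement is repeated above its proof.

\subsection{Proof of Lemma~\ref{lem:lip}}
\noindent\textbf{Lemma~\ref{lem:lip}.} {\itshape\stLip}

\begin{proof}
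Let $x=x^\star_{\psi,d}$ and $x'=x^\star_{\psi',d}$. Inserting $T_\psi(x';d)$ between them gives
$\|x-x'\|\le L_x\|x-x'\|+L_\psi\|\psi-\psi'\|$.
Solving for $\|x-x'\|$ and using the Cauchy--Schwarz inequality, we get
\[
\|P_\phi(x)-P_{\phi'}(x')\|
\le\frac{L_{P,x}L_\psi}{1-L_x}\|\psi-\psi'\|+L_{P,\phi}\|\phi-\phi'\|
\le\hat L\|\theta-\theta'\|. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}
\noindent\textbf{Lemma~\ref{lem:max}.} {\itshape\stMax}

\begin{proof}
Fix $\theta\in\Theta$. For $u\in\Theta$, the path $u_t=(1-t)\theta+tu$, $0\le t\le1$, stays in $\Theta$ and has speed at most $2R$. Hence $X(\theta)\le X(u_s)+2R\int_0^\varepsilon\|\nabla X(u_t)\|\,dt$ for every $s\in[0,\varepsilon]$. Averaging over $s$ and then over $u$ gives
\begin{equation}\label{eq:segment}
X(\theta)\le\frac1\varepsilon\int_0^\varepsilon\!\!\int_\Theta G(u_t)\,d\mu(u)\,dt .
\end{equation}
For $0<t\le1$, the map $u\mapsto u_t$ sends $\Theta$ injectively into itself with Jacobian $t^p$. By Jensen's inequality and this change of variables,
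\[
\lambda\int_\Theta G(u_t)\,d\mu(u)
\le\log\int_\Theta e^{\lambda G(u_t)}\,d\mu(u)
\le p\log\frac1t+\log\int_\Theta e^{\lambda G}\,d\mu .
\]
Insert this in \eqref{eq:segment} and use $\frac1\varepsilon\int_0^\varepsilon\log(1/t)\,dt=\log(e/\varepsilon)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}
\noindent\textbf{Lemma~\ref{lem:exp}.} {\itshape\stExp}

\begin{proof}
We may assume that $f(\cdot,z)$ is smooth on $\R^p$. Indeed, compose it with the nearest-point projection onto $\Theta$, which is $1$-Lipschitz, and convolve with a smooth probability density supported in $\{\|v\|\le\eta\}$. This preserves $B$ and $K$ and changes $X$ on $\Theta$ by at most $2K\eta$, and we can let $\eta\to0$. Since $\|\nabla_\theta f\|\le K$, dominated convergence shows that $X$ is $C^1$ and may be differentiated under the expectation.

Let $G$ be as in Lemma~\ref{lem:max} and fix $\theta$. We have $\E X(\theta)=0$. The vector $\nabla X(\theta)$ is an average of $N$ independent centered vectors, each with mean squared norm at most $K^2$, so $\E\|\nabla X(\theta)\|^2\le K^2/N$. Therefore $\E G(\theta)\le a/\sqrt N$. Replacing one sample moves $X(\theta)$ by at most $2B/N$ and $\nabla X(\theta)$ by at most $2K/N$, hence $G(\theta)$ by at most $2(B+a)/N$. Theorem~\ref{thm:bd} gives
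\[
\E\,e^{\lambda G(\theta)}\le\exp\Big(\frac{\lambda a}{\sqrt N}+\frac{\lambda^2(B+a)^2}{2N}\Big).
\]
Now take expectations in Lemma~\ref{lem:max}. Since $\E\log\int e^{\lambda G}d\mu\le\log\int\E e^{\lambda G}d\mu$ by Jensen's inequality and Fubini's theorem,
\[
\E\max_\Theta X\le\frac{p\log(e/\varepsilon)}\lambda+\frac a{\sqrt N}+\frac{\lambda(B+a)^2}{2N}.
\]
Choose $\lambda=\sqrt{2Np\log(e/\varepsilon)}\,/(B+a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Theorem~\ref{thm:main}.} {\itshape\stMain}

\begin{proof}
Let $f(\theta,z)=\ell(h_\theta(d),y)-\ell(0,y)$. By Lemma~\ref{lem:lip}, it satisfies the hypotheses of Lemma~\ref{lem:exp} with $B=L_\ell\Cout$ and $K=L_\ell\hat L$, so that $a=2\kappa\varepsilon B$. Put $F=\max_\Theta(\cL-\hL)$. The difference $F-\max_\Theta X=\E\ell(0,y)-\frac1N\sum_i\ell(0,y_i)$ has mean zero, and replacing one sample changes $F$ by at most $2C_\ell/N$. For any fixed $\varepsilon\in(0,1]$, Theorem~\ref{thm:bd} and Lemma~\ref{lem:exp} therefore give, with probability at least $1-\delta$,
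\begin{equation}\label{eq:master}
F\le\frac{L_\ell\Cout}{\sqrt N}\Big[2\kappa\varepsilon+(1+2\kappa\varepsilon)\sqrt{2p\log(e/\varepsilon)}\Big]
+C_\ell\sqrt{\frac{2\log(1/\delta)}N}.
\end{equation}

\textbf{Part (a)}. Take $\varepsilon=1/(1+4\kappa)$. Then $2\kappa\varepsilon\le\frac12$ and $p\log(e/\varepsilon)\ge1$. Since $\frac12+\frac32\sqrt2<3$, the bracket in \eqref{eq:master} is at most $3\sqrt{p\log(e(1+4\kappa))}$.

\textbf{Part (b)}. Take $\varepsilon=1/(1+100\kappa)$, so that $2\kappa\varepsilon\le0.02$, and let $H=\log(e(1+4\kappa/\sqrt N))\ge1$. As $e^{29}>3\cdot10^{12}$, the hypothesis gives $25\sqrt N\le e^{29}$ or $1+100\kappa\le e^{29}$. In either case $1+100\kappa\le e^{29}(1+4\kappa/\sqrt N)$, whence $\log(e/\varepsilon)\le29+H\le30H$. The bracket in \eqref{eq:master} is thus at most $(0.02+1.02\sqrt{60})\sqrt{pH}<8\sqrt{pH}$. The last term of \eqref{eq:master} is at most the last term of \eqref{eq:printed}.

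\textbf{Part (c)}. Apply Theorem~\ref{thm:bd} with $c=C_\ell$ to the centered variable $\cL(\theta)-\hL(\theta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\noindent\textbf{Proposition~\ref{prop:example}.} {\itshape\stEx}

\begin{proof}
At $\theta_j=(1,j)$, $1\le j\le J$, the loss equals $1+\cos(jd)$. The variables $\cos(jd)$ are centered and uncorrelated, with variance $\frac12$. By the multivariate central limit theorem, as $N\to\infty$ with $J$ fixed,
\[
\Big(\sqrt N\big(\cL(\theta_j)-\hL(\theta_j)\big)\Big)_{j\le J}\longrightarrow(\xi_j)_{j\le J}
\]
in distribution, where the $\xi_j$ are independent centered Gaussians of variance $\frac12$. Meanwhile, $\sqrt N$ times the sum of the last two terms of \eqref{eq:printed} tends to $c_\delta=16+8\sqrt{2\log(4/\delta)}$, which does not depend on $J$. Hence
\[
\limsup_{N\to\infty}\ \mathbb P\big(\text{\eqref{eq:printed} holds for all }\theta\in\Theta\big)
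\le\mathbb P(\xi_1\le c_\delta+1)^J ,
\]
and the right side is less than $1-\delta$ for large $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bd}}\label{app:bd}

For completeness, we recall the classical argument for the bounded differences inequality.

\begin{proof}
Write $F-\E F=\sum_iV_i$, where $V_i=\E[F\mid z_1,\dots,z_i]-\E[F\mid z_1,\dots,z_{i-1}]$. Given $z_1,\dots,z_{i-1}$, the variable $V_i$ is centered and, by independence, lies in an interval of length $2c/N$. Its conditional log moment generating function vanishes at $0$ together with its first derivative. The second derivative is the variance of a law on that interval, so it is at most $c^2/N^2$. Thus $\E[e^{\lambda V_i}\mid z_1,\dots,z_{i-1}]\le e^{\lambda^2c^2/(2N^2)}$. Applying this for $i=N,\dots,1$ proves the first claim. For $c>0$, Markov's inequality with $\lambda=\sqrt{2N\log(1/\delta)}/c$ proves the second, and for $c=0$ the function $F$ is constant.
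\end{proof}

\end{document}
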